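\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sort}{\mathsf{Sort}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Equilibria of Strategic Trading by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traders who build positions in the same stock affect one another's prices, and so play a game with exponentially many strategies. Kearns and Shi proved that in this game Follow the Perturbed Leader (FTPL) can be implemented efficiently, which yields no-regret learning against arbitrary opponents and approximate coarse correlated equilibria. We give a short, self-contained proof. Squaring a trader's volume constraint separates her cost across days, so a best response is found by sorting shares by price and buying the cheapest. The sorted list also gives the regret bound, because a share can enter or leave the purchase only if its price is near the cutoff. The proof needs no dynamic program, no linearization and no general FTPL theorem. It also improves the bounds. For $n$ traders, $T$ days and daily limit $\theta$, expected regret $\eps$ is reached in $O(n^2\theta^4T^4/\eps^2)$ rounds rather than $O(n^2\theta^5T^6/\eps^2)$, and each trader's work per round is nearly linear in $\theta T$ rather than quadratic.
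\end{abstract}

\section{Introduction}

A large order moves the price of a stock, in part only while it is being executed and in part permanently. When several traders must fill orders over the same period, each of them pays for the impact of all. Kearns and Shi \cite{KS} studied the computational side of this competition in an integer version of a model of Chriss \cite{Chriss}.

Their main result (Corollaries 5.3--5.5 of \cite{KS}) is an efficient implementation of FTPL for this game. Suppose that $n$ traders each buy or sell at most $\theta$ shares on each of $T$ days. Over $R$ repetitions of the game, their implementation has expected average regret $O(n\theta^{5/2}T^3/\sqrt R)$ against any opponents, and takes time $O(\theta^2T^2)$ per round. If all traders use it, the empirical distribution of play is an $\eps$-approximate coarse correlated equilibrium (CCE) after $O(n^2\theta^5T^6/\eps^2)$ rounds.\footnote{The bound proved in \cite{KS} is on each player's expected regret, and the equilibrium statement is to be read in that sense. It cannot hold with certainty. In the notation of Section \ref{sec:model}, take $n=T=2$, $V_1=V_2=\theta_U=1$ and $\theta_L=\kappa=0$. With positive probability both players pick day 1 in all odd rounds and day 2 in all even rounds, which gives regret $1/2$ for even $R$. We prove both the expectation bound and a high-probability bound.}

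Their proof has three parts. A dynamic program minimizes costs that depend on current holdings. A nonlinear embedding in dimension $2T$ makes the cost linear. Finally, the regret theorem of Kalai and Vempala \cite{KV} is applied, with estimates of three parameters of the embedding. We replace all three parts by the study of one sorted list:
\begin{itemize}
\item We show that a best response consists of the cheapest items in a list of at most $2\theta T$ single shares. This holds for every weighting of the two kinds of impact, including those that make the cost concave (Lemma \ref{lem:sort}).
\item We show that after noise is added to each day's price, a bounded change in prices rarely affects whether a given share is bought (Lemma \ref{lem:stable}).
\item A telescoping sum then gives regret $O(n\theta^2T^2/\sqrt R)$ with one sort per round (Theorem \ref{thm:main}), and hence the equilibrium result (Corollary \ref{cor:cce}).
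\end{itemize}
The only outside theorem we use is Azuma's inequality, and only for the high-probability statements.

\subsection{Related Work}

The closest work is \cite{KS}, which contains the only earlier proof of this result that we know of. Hossain et al.\ \cite{Hossain} later treated a Bayesian model with divisible shares. They rely on convex strategy sets and strong monotonicity, which are not available in the integer game. Beaglehole et al.\ \cite{BHKLL} compute CCE in integer allocation games by a different method, sampling from the Multiplicative Weights distribution.

Each of our ingredients has a precedent. Identity \eqref{eq:cost} is a calculation familiar from Almgren and Chriss \cite{AC}. It is also the one-player case of the decomposition in \cite{KS}, whose constant-sum part is credited there to Andrew Bennett. Greedy minimization of separable convex costs is classical \cite{Fox}. FTPL and its telescoping analysis are due to Hannan \cite{Hannan} and Kalai and Vempala \cite{KV}, and counting the known part of the next loss in advance is a standard device (see \cite{RS}). Ailon \cite{Ailon} and Cohen and Hazan \cite{CH} showed that noisy sorting beats the generic FTPL bound for linear losses on rankings and on subsets of fixed size. Our conditioning argument is the one behind the isolation lemma \cite{MVV}. What we add is the observation that the trading game is a sorting problem in both the convex and the concave regime, and the proof that results.

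\section{Model and Preliminaries}\label{sec:model}

\paragraph{The trading game.}
There are $n$ players and $T$ days. Fix integer trading limits $\theta_L<\theta_U$, and let $\theta=\max\{|\theta_L|,|\theta_U|\}$. Player $i$ has an integer target $V_i\in[T\theta_L,T\theta_U]$. We describe a strategy by its daily trades, which are written $a'(t)$ in \cite{KS}. Negative trades are sales.

\begin{definition}[Strategies and Costs]
The strategy set of player $i$ is
\[
\cA_i=\Big\{x\in\mathbb Z^T:\ \theta_L\le x(t)\le\theta_U\text{ for all }t,\ \ \sum_t x(t)=V_i\Big\}.
\]
For an impact coefficient $\kappa\ge0$, a strategy $x$ raises the price on day $t$ by $p_x(t)=x(t)+\kappa\sum_{s<t}x(s)$. Player $i$ pays $c(x_i,x_{-i})=\sum_{j=1}^n\ip{p_{x_j}}{x_i}$.
\end{definition}

From the viewpoint of player $i$, write $g=\sum_{j\ne i}p_{x_j}$ for the impact of the opponents. Put $K=2\theta T$ and $G=n\theta(1+\kappa T)$. For all $x,y\in\cA_i$, the trading limits give
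\begin{equation}\label{eq:bounds}
\|x-y\|_1\le K,\qquad \|g\|_\infty\le G,\qquad |c(x,x_{-i})|\le KG/2 .
\end{equation}
As in \cite{KS}, asymptotic notation treats $\kappa$ as a constant, and arithmetic operations and uniform random draws take unit time.

\paragraph{Regret and equilibria.}
The game is repeated for $R$ rounds, and player $j$ plays $x_{j,r}$ in round $r$. A player's opponents may react to all earlier rounds, but they do not see her random choices in the current one.

\begin{definition}[Regret]
The average regret of player $i$ is
\[
\Reg_i(R)=\max_{x\in\cA_i}\frac1R\sum_{r=1}^R\big(c(x_{i,r},x_{-i,r})-c(x,x_{-i,r})\big).
\]
\end{definition}

\begin{definition}[Coarse Correlated Equilibrium]
The deviation gain of player $i$ under a distribution $\mathbf D$ on strategy profiles is $\max_{x\in\cA_i}\E_{\mathbf D}[c(x_i,x_{-i})-c(x,x_{-i})]$. If no player's deviation gain exceeds $\eps$, then $\mathbf D$ is an $\eps$-approximate CCE.
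\end{definition}

\section{Computing a Best Response by Sorting}

Fix a player $i$ and write $V=V_i$. Her permanent impact on her own trades seems to tie the days together. However, squaring the volume constraint gives $V^2=\|x\|_2^2+2\sum_{s<t}x(s)x(t)$, and therefore
\begin{equation}\label{eq:cost}
c(x,x_{-i})=\lambda\|x\|_2^2+\ip gx+\frac{\kappa V^2}2,\qquad\text{where }\lambda=1-\frac\kappa2 .
\end{equation}
So we need only minimize functions of the form $\mu\|x\|_2^2+\ip zx$, with $\mu$ of either sign.

Start by trading $\theta_L$ shares every day. Then $m=V-T\theta_L$ shares remain to be bought, and each day offers $W=\theta_U-\theta_L$ of them. We call the $k$th share offered on day $t$ the \emph{lot} $(t,k)$. There are $WT\le K$ lots.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1:} $\Sort(\mu,z)$, for $\mu\in\R$ and $z\in\R^T$
\begin{enumerate}
\item Give each lot $(t,k)\in[T]\times[W]$ the price $z(t)+2k\mu^+$, where $\mu^+=\max\{\mu,0\}$.
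\item Sort the lots by increasing price, breaking ties by $t$ and then by $k$. Buy the first $m$.
\item Return $x$, where $x(t)$ is $\theta_L$ plus the number of lots bought on day $t$.
\end{enumerate}}}
\end{center}

The algorithm ignores a negative quadratic term. Such a term rewards concentrated trading, and filling the cheapest days first is already as concentrated as possible.

\begin{lemma}\label{lem:sort}
$\Sort(\mu,z)$ minimizes $\mu\|x\|_2^2+\ip zx$ over $\cA_i$.
\end{lemma}

\begin{proof}
Identify $x\in\cA_i$ with the set of $m$ lots $(t,k)$ for which $k\le u(t):=x(t)-\theta_L$. Their total price is $\ip zu+\mu^+\sum_tu(t)(u(t)+1)$. Since $\sum_tx(t)$ is fixed, this equals $\mu^+\|x\|_2^2+\ip zx$ up to an additive constant. The algorithm buys the $m$ cheapest lots, and these form such a set because each day's lots are sorted in order of $k$. Hence the output minimizes $\mu^+\|x\|_2^2+\ip zx$. This settles the case $\mu\ge0$.

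For $\mu<0$, it remains to check that the output maximizes $\|x\|_2^2$. Call a strategy \emph{extreme} if $\theta_L<x(t)<\theta_U$ on at most one day. The output is extreme, because each day's lots are now consecutive in the list. Any maximizer is extreme too: if $\theta_L<x(s)\le x(t)<\theta_U$ with $s\ne t$, then moving a share from day $s$ to day $t$ increases $\|x\|_2^2$. Finally, every extreme strategy fills $\lfloor m/W\rfloor$ days and puts the remaining lots on a single day, so all of them have the same norm.
\end{proof}

In particular, $\Sort(\lambda,g)$ is a best response to $x_{-i}$.

\section{Efficient Equilibrium Computation}

\paragraph{FTPL by sorting.}
Let $g_r$ be the opponents' impact in round $r$, and let $H_r=\sum_{s<r}g_s$. The player minimizes the sum of her past costs, a random linear term, and the part $\lambda\|x\|_2^2$ of the coming cost that she already knows.

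\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 2:} FTPL with noise parameter $\eta>0$

\smallskip
In round $r$, draw a fresh uniform $N_r\in[0,\eta]^T$ and play $\Sort(r\lambda,H_r+N_r)$.}}
\end{center}

All that she lacks is $g_r$. The next lemma says that knowing it would change few of her purchases.

\begin{lemma}\label{lem:stable}
Let $\mu\in\R$ and $z,g\in\R^T$ with $\|g\|_\infty\le G$. If $N$ is uniform on $[0,\eta]^T$, then
\[
\E\,\big\|\Sort(\mu,z+N)-\Sort(\mu,z+g+N)\big\|_1\le 4KG/\eta .
\]
\end{lemma}

\begin{proof}
The distance counts the lots that are bought in exactly one of the two runs. Fix a lot $(t,k)$ and condition on $N(s)$ for all $s\ne t$. The lot is bought exactly when at most $m-k$ lots of other days precede it. Let $\tau$ be the $(m-k+1)$st smallest price among the lots of other days. (If this rank is out of range, the decision does not depend on prices and the runs agree.) The lot is bought if its price is below $\tau$, and is not bought if its price is above $\tau$.

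Adding $g$ moves every price by at most $G$, and so moves $\tau$ by at most $G$. Thus the runs can disagree on this lot only if, in the first run, its price is within $2G$ of $\tau$. Under the conditioning $\tau$ is fixed, while the price is uniform on an interval of length $\eta$. So the runs disagree with probability at most $4G/\eta$. Now sum over the at most $K$ lots.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose player $i$ runs Algorithm 2 with $\eta=2G\sqrt R$. Against arbitrary opponents,
\[
\E[\Reg_i(R)]\le\frac{4KG}{\sqrt R}=O\Big(\frac{n\theta^2T^2}{\sqrt R}\Big).
\]
For each $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\Reg_i(R)\le\big(4+\sqrt{2\ln(1/\delta)}\big)KG/\sqrt R$. Each round takes time $O(\theta T\log(2\theta T))$.
\end{theorem}

\begin{proof}
A round consists of updating $H_r$, drawing $N_r$ and sorting at most $K$ lots. This gives the running time.

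For the regret, first fix the opponents' strategies in all rounds, and write $c_r(x)=c(x,x_{-i,r})$. For a single vector $N\in[0,\eta]^T$, put
\[
F_r(x)=\ip Nx+\sum_{s\le r}c_s(x),\qquad
X_r=\Sort(r\lambda,H_r+N),\qquad Y_r=\Sort(r\lambda,H_r+g_r+N).
\]
By \eqref{eq:cost} and Lemma \ref{lem:sort}, $Y_r$ minimizes $F_r$ and $X_r$ minimizes $F_r-\ip{g_r}{\cdot}$. Hence
\[
\min F_{r-1}+c_r(X_r)\ \le\ F_r(X_r)\ \le\ \min F_r+\ip{g_r}{X_r-Y_r}.
\]
Sum over $r$. The minima telescope to $\min F_R-\min F_0$, which is at most $\min_x\sum_rc_r(x)+K\eta$ by \eqref{eq:bounds}. Now average over uniform $N$, and write $\bar c_r=\E_N[c_r(X_r)]$. Since $\ip{g_r}{X_r-Y_r}\le G\|X_r-Y_r\|_1$, Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:regret}
\sum_{r=1}^R\bar c_r-\min_{x\in\cA_i}\sum_{r=1}^Rc_r(x)\ \le\ K\eta+\frac{4RKG^2}{\eta}\ =\ 4KG\sqrt R .
\end{equation}

Here $\bar c_r$ is a function of $g_1,\dots,g_r$ alone. Inequality \eqref{eq:regret} holds for every sequence of opposing strategies, so it holds for the sequence that actually occurs. With $d_r=c_r(x_{i,r})-\bar c_r$, it reads
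\[
R\cdot\Reg_i(R)\le4KG\sqrt R+\sum_{r=1}^Rd_r .
\]
Because $N_r$ is fresh, $d_r$ has mean zero given the earlier rounds and $g_r$. This proves the bound in expectation. Azuma's inequality \cite{Azuma} states that martingale differences with $|d_r|\le b$ satisfy $\Pr\big[\sum_{r\le R}d_r>b\sqrt{2R\ln(1/\delta)}\big]\le\delta$. By \eqref{eq:bounds} we may take $b=KG$, which proves the second bound.
\end{proof}

The tuning of $\eta$ is not delicate. With the value $\eta=nT\sqrt{2\theta R}$ used in \cite{KS}, the inequality in \eqref{eq:regret} gives expected regret $O(n\theta^{5/2}T^2/\sqrt R)$, which is still within their bound.

\paragraph{No-regret dynamics.}
Now let all players run Algorithm 2 with $\eta=2G\sqrt R$ and independent noise. Let $\mathbf D$ be the empirical distribution of the $R$ profiles played.

\begin{corollary}\label{cor:cce}
After $R=\lceil(4KG/\eps)^2\rceil=O(n^2\theta^4T^4/\eps^2)$ rounds, each player's deviation gain under $\mathbf D$ has expectation at most $\eps$. If $R\ge\big(4+\sqrt{2\ln(n/\delta)}\big)^2(KG/\eps)^2$, then $\mathbf D$ is an $\eps$-approximate CCE with probability at least $1-\delta$. The total time per round is $O(n\theta T\log(2\theta T))$.
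\end{corollary}

\begin{proof}
The deviation gain of player $i$ under $\mathbf D$ equals $\Reg_i(R)$. Apply Theorem \ref{thm:main}, using $\delta/n$ and a union bound for the second claim. Each player's vector $g_r$ is the total impact minus her own, so all $n$ of these vectors are computed in time $O(nT)$.
\end{proof}

The bounds on regret, rounds and time are each at least as strong as those of \cite{KS}, for every $\kappa\ge0$ and with selling allowed.

\section{Limitations and Future Work}

Sorting exploits the particular cost of the trading game. The dynamic program of \cite{KS} handles arbitrary daily costs that depend on holdings, a generality that the equilibrium result turns out not to need. Our implementation of FTPL also differs from theirs, in that it perturbs only the $T$ prices and counts the known quadratic term in advance. Appendix \ref{app} covers their perturbation. Identity \eqref{eq:cost} fails when impact decays over time, and it would be interesting to find an equally simple learner for that model.

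\appendix
\section{The Perturbation of Kearns and Shi}\label{app}

Nothing above depends on this appendix. For completeness, we verify the original bounds for the exact perturbation used in \cite{KS}. The argument is a condensed form of those in \cite{KS,KV}, and we claim no novelty for it.

Let $f(x)\in\R^{2T}$ list the numbers $x(t)$ and then the numbers $x(t)p_x(t)$, and let $h_r=(g_r,1,\dots,1)\in\R^{2T}$. Then $c_r(x)=\ip{h_r}{f(x)}$, with $\|f(x)\|_1=O(\theta^2T^2)$ and $\|h_r\|_1=O(n\theta T^2)$. For $N$ uniform on $[0,\eta]^{2T}$, let $Y_r$ minimize $F_r(x)=\ip{N+\sum_{s\le r}h_s}{f(x)}$, with ties broken by a fixed rule. In round $r$ their algorithm plays $Y_{r-1}$, computed with fresh noise.

Summing $\min F_{r-1}+c_r(Y_r)\le\min F_r$ gives $\sum_rc_r(Y_r)\le\min_x\sum_rc_r(x)+O(\eta\theta^2T^2)$. Replacing $N$ by $N+h_r$ turns $Y_{r-1}$ into $Y_r$. The total variation distance between these two noise vectors is the probability that $N+h_r$ leaves the cube, which is at most $\|h_r\|_1/\eta$. By \eqref{eq:bounds}, therefore, $\E[c_r(Y_{r-1})-c_r(Y_r)]\le KG\|h_r\|_1/\eta$. For $\eta=nT\sqrt{2\theta R}$, the expected average regret is thus
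\[
O\Big(\frac{\eta\theta^2T^2}{R}+\frac{n^2\theta^3T^4}{\eta}\Big)=O\Big(\frac{n\theta^{5/2}T^3}{\sqrt R}\Big).
\]
Adaptive opponents and CCE are handled as in Theorem \ref{thm:main} and Corollary \ref{cor:cce}.

Finally, the day-$t$ terms of $F_r$ depend only on the holdings before and after day $t$. So $Y_r$ is a shortest path from $(0,0)$ to $(T,V)$ in the acyclic graph whose vertices are pairs (day, holdings) and whose edges are permitted trades. This graph has $O(\theta^2T^2)$ edges, and the path is found in time linear in that number.

\end{document}
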